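# Sharp Lower Bounds for Shallow Learning in Hierarchical Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Mossel (2016) introduced tree models of data in which a deep algorithm classifies correctly while shallow algorithms do no better than guessing. A shallow algorithm sees the labeled data only through histograms of boundedly many features. His lower bound requires $d\lambda^2<1$, where $d$ is the branching number and $1-\lambda$ is the noise. He conjectured that it extends to $d\lambda^4<1$ when representations vary, and to exponentially small noise when features interact.

We prove the first extension for random representations and show that its threshold is exact. We prove the second for an explicit network with shared parameters. At fixed noise we also remove the restriction to histograms. The lower bound holds for sums of arbitrary features of entire examples, until the summary is nearly as long as the labeled data. For representations of logarithmic length, this is optimal up to polylogarithmic factors.

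## 1 Introduction

One proposed explanation for the usefulness of depth is that data is generated hierarchically. Mossel [Mos16] made this precise in a semi-supervised problem. A string of $k$ letters evolves down a $d$-ary tree, and each letter survives an edge with probability $\lambda$. The examples are the strings at the leaves, and the classes are subtrees. A deep algorithm recovers the classes by rebuilding the tree level by level.

The other half of his separation concerns algorithms that receive, for each label, only $m$ histograms of at most $s$ letters each. Suppose each label has $2N$ labeled examples. If $d\lambda^2<1$, his theorem bounds the advantage of these algorithms over guessing by $O(mN^{-c})$, with constants depending on $s$. We strengthen this in three ways.

- **Arbitrary features.** Histograms may be replaced by any additive summary of $N/\mathrm{poly}(k,\log N)$ bits. For $k=O(\log N)$, the collection of all histograms of order $c\log N$ is still useless.
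- **Varying representations.** With a random permutation of the alphabet on each edge, the threshold for shallow learning is exactly $d\lambda^4=1$. This proves the first part of [Mos16, Conjecture 6.1]. It also gives a separation for every alphabet, whereas the original separation needed a large one.
- **Interacting features.** For one explicit gate and wiring, shallow algorithms fail even when $1-\lambda$ is exponentially small in the depth. This proves the second part of the conjecture for that network, in the shared-parameter setting.

### 1.1 Related Work

The closest results are [Mos16] and its two ingredients. For a fixed finite Markov chain with second eigenvalue $\lambda_2$, Mossel and Peres [MP03] showed that the census of the leaves forgets the root when $d|\lambda_2|^2<1$. Janson and Mossel [JM04] proved the analogous statement for sufficiently noisy leaves. The census theorem already accounts for the exponent $4$ in the case of one histogram of bounded order. It does not control the joint law of a growing number of histograms. These are dependent if their index sets overlap or if they share random permutations.

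Later lower bounds for broadcasting on trees restrict the computation applied to the leaves. They cover bounded-memory message passing [JKLM19], circuit classes [MMS20], and polynomials [KM22, HM24], now up to degree $N^{\Omega(1)}$ [HM25]. Those results concern a fixed chain and are incomparable with ours, where the state space grows and the computation applied to the summary is unrestricted. Recent work on other hierarchical learning problems includes [Dan26, GKMSS26, RDKL26]. We know of no earlier proof of either part of the conjecture.

## 2 Hierarchical Generative Models

The three families below are from [Mos16]. The shuffle network is our choice of parameters within the third.

### 2.1 The tree and the representations

Take a $d$-ary tree of depth $h$, with $d\ge2$ and $n=d^h$ leaves. The *height* of a node is its distance to the leaves. Each node $v$ carries a string $R(v)\in[q]^k$, where $q\ge2$. We take the root string to be uniform, although the lower bounds hold for any root string.

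Let $0<\lambda<1$. For a child $v$ of $u$, the noisy copy $\tilde R(v)$ keeps each letter of $R(u)$ with probability $\lambda$ and otherwise resamples it uniformly. All these choices are independent.

### 2.2 Generative models

**The i.i.d. model (IIDM).** Here $R(v)=\tilde R(v)$.

**The varying representation model (VRM).** Each edge has a hidden permutation of $[q]$, which is applied to every letter of $\tilde R(v)$ to give $R(v)$. In the *random* VRM the permutations are independent and uniform. In the *shared* VRM they depend only on the level.

**The feature interaction model (FIM).** The letters of $\tilde R(v)$ are grouped into pairs by a known wiring. A permutation of $[q]^2$, the *gate*, is then applied to each pair. The wiring must not feed positions $\{2i,2i+1\}$ into the same two positions.

Let $b=2^\ell\ge4$ divide $k$, and identify $[q]$ with $\mathbb Z_q$. The *shuffle FIM with block length $b$* is given by $R(v)=W\tilde R(v)$, where on each block of $b$ letters
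$$(Wx)_{2i}=x_{i+b/2},\qquad (Wx)_{2i+1}=x_i+x_{i+b/2}\qquad(0\le i<b/2).$$
The wiring is the perfect shuffle [Sto71], which meets the condition above. The gate and wiring are the same on every edge and are known to the learner.

### 2.3 Labels and the inference problem

Fix $h_0<h_1<h$ with $d^{h_1-h_0}>2$. The subtrees rooted at depth $h_0$ are the *classes*. They receive the labels $1,\dots,d^{h_0}$ in uniformly random order.

In each class, choose two random nodes at depth $h_1$ whose lowest common ancestor is the root of the class. The leaves below these two nodes are labeled, and all other leaves are unlabeled. The learner receives the examples without their positions in the tree. Its *advantage* is the probability that it labels a random unlabeled leaf correctly, minus $d^{-h_0}$.

## 3 Shallow, Additive and Deep Learning

Write
$$H=h-h_1,\qquad N=d^H,$$
so that each label has $2N$ labeled examples. All algorithms see the unlabeled strings in full and may be randomized. The lower bounds place no limit on running time.

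**Definition 3.1** ([Mos16]). An *$s$-shallow algorithm with $m$ histograms* is specified by sets $A_1,\dots,A_m$ of at most $s$ positions each. It sees the labeled data only through the histogram of $R(v)_{A_i}$, for each $i$ and each label. The *canonical compression* consists of the $k$ single-letter histograms.

**Definition 3.2.** An *additive algorithm* is specified by an abelian group $G$ and a map $\Phi:[q]^k\to G$. For each label it sees only the sum of $\Phi(R(v))$ over the labeled examples with that label. It has *size* $B\ge1$ if sums of $2N$ values of $\Phi$ take at most $2^B$ values.

A shallow algorithm is additive, with
$$B\le mq^s\log_2(2N+1).\tag{1}$$
Other examples are linear sketches and sum pooling [ZKR+17] after an arbitrary fixed encoder of finite precision. The complete labeled data, as a multiset, is an additive summary of size $2Nk\log_2q$.

As in [Mos16], the deep algorithms use the individual examples and reconstruct the tree recursively.

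## 4 Main Results

### 4.1 The power of deep and shallow learning

We first recall [Mos16, Theorem 4.3] for the IIDM and VRM. Suppose that $d\lambda^2>1$, or that $d\lambda>1+\varepsilon$ and $q\ge q(\varepsilon)$. If $k\ge C\log n$, an efficient algorithm labels all leaves correctly with high probability. We use this theorem only to interpret the lower bounds. The next two propositions serve the same purpose.

**Proposition 4.1.** *Fix $d,q,\lambda$ and $h_1-h_0$, and let $k\ge C\log n$ with $C$ large enough. In each of the following cases, an efficient algorithm labels all leaves correctly with high probability.*

1. *In the IIDM or shared VRM with $d\lambda^2>1$, using the canonical compression.*
2. *In any VRM with $d\lambda^4>1$, using $\lfloor k/2\rfloor$ histograms of order $2$.*

**Proposition 4.2.** *For $d\ge5$ there are $\varepsilon_0,C>0$ such that the following holds. In the shuffle FIM with any block length, if $1-\lambda\le\varepsilon_0$ and $k(1-\lambda)\ge C\log n$, an efficient deep algorithm recovers the tree and all labels with high probability.*

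### 4.2 The weakness of additive and shallow learning

**Theorem 4.3.** *Fix $d,q,\lambda$ and $\delta>0$. Put*
$$\theta=\begin{cases}\lambda&\text{in the IIDM},\\ \lambda^2&\text{in the random VRM},\\ \lambda^{b^{1/3}}&\text{in the shuffle FIM with fixed block length }b.\end{cases}$$
*If $d\theta^2<1$, there is a constant $C$ such that every additive algorithm of size $B\le N/(2kH)^C$ has advantage at most*
$$2N^{\delta}(d\theta^2)^{H/2}.$$

For small $\delta$ this bound is a negative power of $N$. The third case covers every fixed $\lambda<1$, by taking $b$ to be a large constant.

**Corollary 4.4.** *Consider the IIDM with $d\lambda^2<1$ or the random VRM with $d\lambda^4<1$.*

1. *For every $k$, an $s$-shallow algorithm with $m$ histograms has advantage at most $Cmq^sN^{-c}$. The constants $c,C>0$ depend only on $d,q,\lambda$.*
2. *If $k=O(\log N)$, there is $c>0$ such that every $s$-shallow algorithm with $s\le c\log N$ has advantage $O(N^{-c})$, however many histograms it uses.*

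These results are sharp in three respects. Take $h_1$ fixed and $k=C\log n$.

- By Proposition 4.1, the thresholds $d\lambda^2=1$ and $d\lambda^4=1$ cannot be improved. The same proposition shows that the $\lambda^4$ bound is false for the shared VRM.
- Wherever a deep algorithm succeeds, an additive summary of size $O(N\log N)$ suffices. So the size in Theorem 4.3 is optimal up to a polylogarithmic factor.
- In the same regime, $s=k$ suffices. So the order of correlations needed for learning is $\Theta(\log n)$.

Our last result lets the noise vanish.

**Theorem 4.5.** *For each $d$ there are $c_0\in(0,1/100]$ and $C$ with the following property. Consider the shuffle FIM with $b=2^{\lfloor c_0H\rfloor}\ge4$ and*
$$\lambda\le1-b^{-1/6}.$$
*Every $s$-shallow algorithm with $m$ histograms has advantage at most*
$$Cm\,\min\left\{q^s\,b^{-1/6},\ \Big(\frac{4q^2}{1-\lambda}\Big)^sN^{-1/10}\right\}.$$

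The first term has the conjectured form, since $b^{-1/6}=e^{-\Omega(H)}$. The second also handles histograms that cover every letter. For $k=b$ and the canonical compression, it is $O(q^2N^{-0.08})$. For $d\ge5$, fixed $h_1$ and $\lambda=1-b^{-1/6}$, Proposition 4.2 supplies a successful deep algorithm.

## 5 Proof Ideas

The summary of a class is the sum of two conditionally independent terms, one from each labeled subtree. We treat one term as noise that smooths the other. No local limit theorem is needed, which is why the group can be arbitrary.

A sum of many independent terms that has small entropy is nearly invariant under a typical shift. This is the entropy-increment method for random walks [KV83, BDKY15]. It gives a weak initial bound on the effect of changing the root of a small subtree.

The main new step, Lemma 8.5, makes this bound improve itself. To first order, changing the root amounts to slightly reweighting a stationary subtree. Among $M$ independent stationary subtrees, such a reweighting is diluted by $\sqrt M$, much as in privacy amplification by shuffling [BBGN19]. The real subtrees are dependent, but the better our current bound, the more of them we may treat as independent. Iteration brings the bound close to $N^{-1/2}$. A Lindeberg-type expansion then carries it to the root at the rate $d\theta$ per level.

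It remains to identify $\theta$. Random permutations erase single-letter information, which leaves $\lambda^2$. In the shuffle network, every Fourier character must pass through many noisy letters. This follows the wide trail idea from cipher design [DR02].

## 6 Discussion

Some choice of parameters in Theorem 4.5 is unavoidable. With identity gates, the FIM is the IIDM with reordered letters, and Proposition 4.1 applies. We do not determine the threshold for typical gates. Theorem 4.5 also needs $k\ge b$, so its strings have polynomial length.

Theorem 4.3 is informative when $k$ is at most a small power of $N$. We have not optimized $C$, and we do not treat the critical case $d\theta^2=1$. Our bounds concern the information in a summary, so they do not address the question in [Mos16] about the circuit depth of Belief Propagation.

## 7 The power of deep and shallow learning: proofs

### 7.1 IIDM and VRM

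*Proof of Proposition 4.1.* We use linear ancestral estimates, as is standard in phylogenetics [Mos04, Roc10]. The leaves of the shared VRM have the same law as those of the IIDM, so in case 1 we consider the IIDM.

In case 1 put $\psi_i(v)=\mathbf 1[R(v)_i=1]-1/q$ and $\theta=\lambda$. In case 2 put $\psi_i(v)=\mathbf 1[R(v)_{2i}=R(v)_{2i+1}]-1/q$ and $\theta=\lambda^2$, and condition on the permutations. In both cases the processes $\psi_i$ are i.i.d., with variance $\sigma^2=(q-1)/q^2$ at each node. For a child $v$ of $u$ we have $\mathbb E[\psi_i(v)\mid R(u)]=\theta\psi_i(u)$.

For $u$ at height $j$, let $U_i(u)=(d\theta)^{-j}\sum_v\psi_i(v)$, summed over the leaves below $u$. Then $\mathbb E[U_i(u)\mid R(u)]=\psi_i(u)$. Grouping pairs of leaves by the height of their common ancestor gives
$$\mathbb E[U_i(u)^2\mid R(u)]\le\sum_{t=0}^j(d\theta^2)^{t-j}=O(1).$$
For distinct $u,u'$ of equal height, $U_i(u)U_i(u')$ therefore has mean $\sigma^2\theta^{\operatorname{dist}(u,u')}$ and bounded second moment. A median of means over $i$ estimates this mean to any fixed accuracy, with failure probability $e^{-\Omega(k)}$. With high probability, all these estimates are accurate simultaneously.

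They identify siblings, so we can group the unlabeled leaves, level by level, into their subtrees rooted at depth $h_1$. Let $u$ be the root of such a subtree, and let $v,v'$ be the two labeled roots of some class. The histograms give $U_i(v)+U_i(v')$. In the same way we can thus estimate $\theta^{\operatorname{dist}(u,v)}+\theta^{\operatorname{dist}(u,v')}$. This is at least $2\theta^{2(h_1-h_0)}$ if $u$ is in that class, and at most $2\theta^{2(h_1-h_0)+2}$ otherwise. ∎

### 7.2 FIM

*Proof of Proposition 4.2.* Let $\zeta=(1-\lambda)(1-1/q)$ be the probability that noise changes a letter. At leaves put $\hat R=R$. At an internal node $u$, let $\hat R(u)$ be the letterwise plurality of $W^{-1}\hat R(v)$ over the children $v$. We first analyze these estimates on the true tree, with a union bound of the kind used in fault-tolerant computation.

Define sets $E_u$ recursively, starting with $E_u=\emptyset$ at leaves. Call a position *bad* for a child $v$ if the noise into $v$ changed it, or if it feeds a gate with an output in $E_v$. Let $E_u$ consist of the positions that are bad for at least three children. Since $d\ge5$, the estimate $\hat R(u)$ is correct outside $E_u$.

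We claim that $\Pr[T\subseteq E_u]\le\zeta^{2|T|}$ for every set $T$. Assume this for the children. A set $T_2$ feeds at least $|T_2|/2$ gates. So the probability that all of a set $T'$ is bad for a given child is at most
$$\sum_{T_1\sqcup T_2=T'}\zeta^{|T_1|}(2\zeta^2)^{|T_2|/2}\le(3\zeta)^{|T'|}.$$
The bad sets of different children are independent. Choosing three children for each position gives $\Pr[T\subseteq E_u]\le(3d\zeta)^{3|T|}$, which proves the claim for small $\zeta$.

For $t=\lceil\zeta k/100\rceil$ we get $\Pr[|E_u|\ge t]\le\binom kt\zeta^{2t}\le(100e\zeta)^t$. With high probability, therefore, $W^{-1}\hat R(u)$ is within Hamming distance $\zeta k/50$ of $\tilde R(u)$ for every non-root $u$.

Now take distinct nodes $u,u'$ on one level, whose parents' strings are at distance $a$. Conditionally on these strings, the distance between $\tilde R(u)$ and $\tilde R(u')$ is a sum of independent indicators. Its mean is at least $0.99(a+2\zeta k)$, and for siblings it is at most $2\zeta k$. By Chernoff bounds, with high probability all these distances are at least $0.95(a+2\zeta k)$, and those between siblings are at most $2.1\zeta k$.

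The map $W$ shrinks distances by a factor of at most $2$. Hence distinct parents have $a\ge0.95\zeta k$, and the noisy copies of non-siblings are at distance at least $2.8\zeta k$. Thresholding the estimated distances at $2.5\zeta k$ recovers the tree level by level. The tree determines the labels. ∎

## 8 The limited power of additive algorithms

All measures on $G$ are finitely supported. We write $*$ for convolution, $\delta_g$ for a point mass, and $\|\cdot\|$ for the $\ell^1$ norm.

### 8.1 From labels to sums

Let $P_x$ be the law of $\sum_v\Phi(R(v))$ over the leaves of one labeled subtree with root string $x$. In the random VRM this law is averaged over the permutations inside the subtree.

**Lemma 8.1.** *If $\|(P_x-P_{x'})*P_y\|\le\eta$ for all $x,x',y$, then the advantage is at most $2\eta$.*

*Proof.* Condition on the choice of labeled subtrees, their root strings, all strings outside them, the test leaf, and the algorithm's randomness. The class sums are now independent, with laws of the form $P_x*P_y$. Any two such laws are within total variation distance $\eta$. The assignment of labels is still uniform and is independent of the class sums.

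Let $i$ be the class of the test leaf, and let $i'$ be another class. By symmetry of the labels, the probability of outputting the label of $i'$ equals the probability of outputting the label of $i$ after the two class sums are exchanged. The exchange alters the joint law by at most $2\eta$ in total variation. Averaging over all $d^{h_0}$ classes $i'$ proves the lemma. ∎

### 8.2 Sums over a mixing tree

Let $\Omega$ be a finite set with uniform measure $\mu$, and let $K_1,\dots,K_H$ be Markov kernels preserving $\mu$. Given the state $x$ of a node at height $j$, its children have independent states with law $K_j(x,\cdot)$. Put $K_{j+r,j}=K_{j+r}\cdots K_{j+1}$. For some $\Lambda\ge2$ and $\theta>0$, assume:

- **(M1)** $|K_{j+r,j}(x,y)/\mu(y)-1|\le\Lambda\theta^r$ for all $j,x,y$, whenever $\Lambda\theta^r\le1$.
- **(M2)** $\operatorname{Var}_\mu(K_1f)\le(1-1/\Lambda)\operatorname{Var}_\mu f$ for all $f$.

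Both conditions persist when $\Lambda$ increases. Let $\Phi:\Omega\to G$ have size $B$. Let $P^j_x$ be the law of the sum of $\Phi$ over the leaves of a tree of height $j$ with root state $x$. Put $\bar P^j=\sum_x\mu(x)P^j_x$.

**Theorem 8.2.** *If $d\theta^2<1$ and $\delta>0$, there is $C=C(d,\theta,\delta)$ such that $1\le B\le N/(\Lambda H)^C$ implies*
$$\|(P^H_x-P^H_{x'})*P^H_y\|\le N^\delta(d\theta^2)^{H/2}\qquad\text{for all }x,x',y.$$

Fix a height $H'\le H$, to be chosen later. For a signed measure $\Delta$ and an integer $t\ge1$, define
$$\|\Delta\|_{(t)}=\max_{y_1,\dots,y_t}\|\Delta*P^{H'}_{y_1}*\cdots*P^{H'}_{y_t}\|,\qquad a_j(t)=\max_{x,x'}\|P^j_x-P^j_{x'}\|_{(t)}.$$
These seminorms are nonincreasing in $t$. Convolution with a probability measure does not increase them, and
$$\|\Delta*\Delta'\|_{(t+t')}\le\|\Delta\|_{(t)}\|\Delta'\|_{(t')}.\tag{2}$$

For $j\le i$, the law $P^i_y$ is a mixture of convolutions of $d^{i-j}$ laws of the form $P^j_z$. Consequently
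$$\|\Delta*P^H_y\|\le\|\Delta\|_{(t)}\qquad\text{if }t\le d^{H-H'},\tag{3}$$
$$\|\Delta\|_{(t+1)}\le\max_{y_1,\dots,y_M}\|\Delta*P^j_{y_1}*\cdots*P^j_{y_M}\|_{(t)}\qquad\text{if }M\le d^{H'-j}.\tag{4}$$
Replacing the factors one at a time also gives
$$a_{j+r}(t)\le d^ra_j(t).\tag{5}$$

Let $r_0$ be the least integer with $\Lambda\theta^{r_0}\le1/2$. Then $2\le d^{r_0}\le4d\Lambda^2$, and every $r_0$-step transition law lies between $\mu/2$ and $3\mu/2$.

**Lemma 8.3** (initial bound). *If $H'>r_0$ and $M=d^{H'-r_0-1}$, then $a_{r_0}(1)\le9d^{r_0}\sqrt{\Lambda B/M}$.*

*Proof.* Take a tree of height $H'$ with root state $y$. Choose one leaf below each of its $M$ nodes at height $r_0+1$. Let $Y_1,\dots,Y_M$ be the states of the parents of these leaves. Write $\nu_z$ for the law of $\Phi(X)$ when $X\sim K_1(z,\cdot)$, and $\operatorname{Ent}$ for Shannon entropy in nats.

The entropy of $\nu_{Y_1}*\cdots*\nu_{Y_M}$ is at most $B$. By telescoping, there is an $l$ for which the random measure $p=\nu_{Y_1}*\cdots*\nu_{Y_{l-1}}$ satisfies
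$$\mathbb E[\operatorname{Ent}(p*\nu_{Y_l})-\operatorname{Ent}(p)]\le B/M.$$
The increment is nonnegative, and the law of $Y_l$ given $Y_1,\dots,Y_{l-1}$ is at least $\mu/2$. We may therefore replace $Y_l$ by an independent $z\sim\mu$, at the cost of a factor $2$.

Put $p_x=p*\delta_{\Phi(x)}$ and $f(x)=\sqrt{p_x}\in\ell^2(G)$. Relative entropy dominates the squared $\ell^2$ distance between square roots. So for $X\sim K_1(z,\cdot)$,
$$\operatorname{Ent}(p*\nu_z)-\operatorname{Ent}(p)=\mathbb E_X\,\mathrm{KL}(p_X\,\|\,p*\nu_z)\ge\operatorname{Var}(f(X)\mid z).$$
By (M2), applied to each coordinate of $f$, the average of the right side over $z\sim\mu$ is at least $\operatorname{Var}_\mu(f)/\Lambda$. Hence $\mathbb E_p\operatorname{Var}_\mu f\le2\Lambda B/M$.

Since $\|p_x-p_{x'}\|\le2\|f(x)-f(x')\|_2$, we get $\mathbb E\|p_x-p_{x'}\|^2\le16\Lambda B/M$ for independent $x,x'\sim\mu$. Conditioning on all states except those of the first $l-1$ chosen leaves expresses $P^{H'}_y$ as the average of a translate of $p$. By convexity,
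$$\mathbb E_{x,x'\sim\mu}\|(\delta_{\Phi(x)}-\delta_{\Phi(x')})*P^{H'}_y\|\le4\sqrt{\Lambda B/M}.$$

Finally, take two independent trees of height $r_0$ with arbitrary root states. The states of corresponding leaves have joint law at most $\frac94\,\mu\otimes\mu$. Exchanging the $d^{r_0}$ leaves one at a time proves the lemma. ∎

For $\mathbf x\in\Omega^J$, write $P^j_{\mathbf x}=P^j_{x_1}*\cdots*P^j_{x_J}$.

**Lemma 8.4** (second-order expansion). *If the $J$ one-coordinate marginals of a signed measure $\nu$ on $\Omega^J$ sum to zero, then*
$$\Big\|\sum_{\mathbf x}\nu(\mathbf x)P^j_{\mathbf x}\Big\|_{(2t)}\le\tfrac12J^2\,\|\nu\|\,a_j(t)^2.\tag{6}$$
*Moreover, if $\Lambda\theta^r\le1$, then*
$$a_{j+r}(2t)\le2\Lambda(d\theta)^ra_j(t)+d^{2r}a_j(t)^2.\tag{7}$$

*Proof.* Let $\Delta_x=P^j_x-\bar P^j$, so that $\|\Delta_x\|_{(t)}\le a_j(t)$. Expand the convolution of the measures $\bar P^j+\Delta_{x_u}$, and group terms by the first two indices at which $\Delta$ occurs. This gives
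$$P^j_{\mathbf x}=(\bar P^j)^{*J}+\sum_u\Delta_{x_u}*(\bar P^j)^{*(J-1)}+\sum_{u<v}\Delta_{x_u}*\Delta_{x_v}*Q_{u,v,\mathbf x},$$
where each $Q_{u,v,\mathbf x}$ is a probability measure. The first two terms integrate to zero against $\nu$, and (2) bounds the third. This proves (6).

For (7), take $J=d^r$ and integrate against the difference of the laws of the states at height $j$ under two root states. This difference has mass zero and norm at most $2$. By (M1), each of its marginals has norm at most $2\Lambda\theta^r$. ∎

**Lemma 8.5** (self-improvement). *Let $i=j+r$, and suppose that $\varepsilon:=\Lambda(d\theta^2)^{r/2}\le1$. For every integer $1\le M\le d^{H'-i-r_0}$,*
$$a_i(4t)\le\frac{2\varepsilon}{\sqrt M}+2d^{2r}a_j(t)^2+Md^{2r_0}a_i(t)^3.$$

*Proof.* Fix $x,x'$, and put $\Delta=P^i_x-P^i_{x'}$ and $J=d^r$.

*Step 1: replace the change of root by a reweighting.* Let $\pi_x$ be the law of the states $\mathbf X\in\Omega^J$ at height $j$, given the state $x$ at height $i$. Let $\pi=\sum_x\mu(x)\pi_x$. Define a self-adjoint operator $\Gamma$ on $L^2(\mu)$ by
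$$J\langle\Gamma\psi,\phi\rangle=\mathbb E_\pi\Big[\sum_u\psi(X_u)\sum_v\phi(X_v)\Big].$$
For $u\ne v$, the states $X_u,X_v$ are i.i.d. given the state of their lowest common ancestor. Thus $\mathbb E_\pi[\psi(X_u)\psi(X_v)]\ge0$, and $\Gamma\succeq I$.

Set
$$w=\frac{K_{i,j}(x,\cdot)-K_{i,j}(x',\cdot)}{\mu},\qquad g(\mathbf x)=\sum_u(\Gamma^{-1}w)(x_u).$$
By (M1), $\mathbb E_\pi g^2=J\langle w,\Gamma^{-1}w\rangle\le4\varepsilon^2$. For every $\phi$,
$$\mathbb E_\pi\Big[g\sum_u\phi(X_u)\Big]=J\langle w,\phi\rangle=(\mathbb E_{\pi_x}-\mathbb E_{\pi_{x'}})\sum_u\phi(X_u).$$
Hence $\mathbb E_\pi g=0$, and the marginals of $\pi_x-\pi_{x'}-g\pi$ sum to zero. This signed measure has norm at most $4$. Writing $\Delta_g=\sum_{\mathbf x}g(\mathbf x)\pi(\mathbf x)P^j_{\mathbf x}$, we obtain from (6)
$$\|\Delta-\Delta_g\|_{(2t)}\le2d^{2r}a_j(t)^2.\tag{8}$$

*Step 2: dilute the reweighting.* Take $z+1$ independent trees of height $i$ with root law $\mu$. Let $Z_0,\dots,Z_z$ be their sums, and let $g_0,\dots,g_z$ be their values of $g$. By exchangeability,
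$$\Delta_g*(\bar P^i)^{*z}=\mathbb E[g_0\,\delta_{Z_0+\dots+Z_z}]=\mathbb E\Big[\frac{g_0+\dots+g_z}{z+1}\,\delta_{Z_0+\dots+Z_z}\Big].$$
The $g_l$ are independent and centered, so
$$\|\Delta_g*(\bar P^i)^{*z}\|\le2\varepsilon/\sqrt{z+1}.\tag{9}$$

*Step 3: find stationary trees in the smoothing measure.* Put
$$Q_y=\Big(\sum_{y'}K_{i+r_0,i}(y,y')P^i_{y'}\Big)^{*d^{r_0}}.$$
This is $P^{i+r_0}_y$ with the joint law of the states at height $i$ replaced by the product of its marginals. By (6),
$$\|P^{i+r_0}_y-Q_y\|_{(2t)}\le d^{2r_0}a_i(t)^2.\tag{10}$$

Each factor of $Q_y$ is an equal mixture of $\bar P^i$ and another probability measure. So $Q_{y_1}*\cdots*Q_{y_M}$ is a mixture of convolutions containing $z$ factors $\bar P^i$, where $z\sim\mathrm{Bin}(Md^{r_0},1/2)$. Since $\mathbb E\frac1{z+1}\le\frac2{Md^{r_0}+1}\le\frac1M$, inequality (9) gives
$$\|\Delta_g*Q_{y_1}*\cdots*Q_{y_M}\|\le2\varepsilon/\sqrt M.\tag{11}$$

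By (4), it suffices to bound $\|\Delta*P^{i+r_0}_{y_1}*\cdots*P^{i+r_0}_{y_M}\|_{(3t)}$. Replace each $P^{i+r_0}_{y_l}$ by $Q_{y_l}$ in turn. By (2) and (10), each replacement costs at most $a_i(t)\cdot d^{2r_0}a_i(t)^2$. Then apply (8) and (11). ∎

*Proof of Theorem 8.2.* Define $\gamma>0$ by $d\theta^2=d^{-2\gamma}$. We must prove the bound $N^{\delta-\gamma}$. Choose $\kappa>0$ with
$$\kappa(5+3\gamma)\le\min(\delta,\gamma,1/2).$$

The argument below multiplies $t$ by a constant in each of $O(\log H)$ rounds. These constants depend only on $d,\theta,\delta$, and not on $C$. So $t\le H^{C_1}$ throughout, for some $C_1=C_1(d,\theta,\delta)$. Set $H'=H-\lceil C_1\log_dH\rceil$, so that (3) applies at the end.

We choose $C$ last. Since $(\Lambda H)^C\le N$, a large $C$ makes $H$ large, and makes $\log\Lambda$, $r_0$ and $\log H$ arbitrarily small fractions of $H$. Lemma 8.3 gives
$$a_{r_0}(1)\le\alpha_0:=(\Lambda H)^{C_2-C/2}\le1/2,$$
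where $C_2$ does not depend on $C$.

*Phase 1: reach $\alpha_*=N^{-1/2+\kappa}$.* Suppose $a_j(t)\le\alpha$, where $\alpha_*<\alpha\le\alpha_0$. Put
$$r=\lceil\kappa\log_d(1/\alpha)\rceil,\qquad i=j+r,\qquad\rho=\alpha^{\kappa\gamma/3}.$$
Then $d^r\le d\alpha^{-\kappa}$, and $\varepsilon\le\Lambda\rho^3$ in Lemma 8.5. For large $C$ we have
$$\varepsilon\le1,\qquad d^r\alpha\le\rho,\qquad2(\Lambda+d^{2r_0})\rho\le\tfrac12,\qquad2d^{2r}\alpha^2\le\tfrac12\alpha^{3/2}.$$
By (5), $a_i(t)\le\rho$.

Suppose that $a_i(t')\le\beta$ for some $t'\ge t$ and $\alpha_*\le\beta\le\rho$. Apply Lemma 8.5 with $M=\lceil\rho^2/\beta^2\rceil\le2\rho^2/\beta^2$; we check below that this $M$ is admissible. We get
$$a_i(4t')\le2(\Lambda+d^{2r_0})\rho^2\beta+\tfrac12\alpha^{3/2}\le\max(\rho\beta,\alpha^{3/2}).$$
After at most $\lceil5/(\kappa\gamma)\rceil$ applications, the bound at height $i$ is $\max(\alpha^{3/2},\alpha_*)$. This completes one round.

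Each round before the last multiplies $\log(1/\alpha)$ by $3/2$, so $O(\log H)$ rounds reach $\alpha_*$. Summing a geometric series, the values of $r$ total at most $\frac32\kappa H+O(\log H)$. Every height $i$ used therefore satisfies $i+r_0+H-H'\le2\kappa H$. It follows that $M\le\alpha_*^{-2}=N^{1-2\kappa}\le d^{H'-i-r_0}$, as required.

*Phase 2: go up to the root.* Now put $r=\lfloor\kappa H\rfloor\ge r_0$. Using (5) for fewer than $r$ levels, we reach a height $j_1\le3\kappa H$ with $r\mid H-j_1$ and $a_{j_1}(t)\le N^{-1/2+2\kappa}$. For $0\le l\le(H-j_1)/r\le2/\kappa$, set
$$\beta_l=(3\Lambda)^l(d\theta)^{lr}N^{-1/2+2\kappa}.$$
For large $C$ we have $(3\Lambda)^{2/\kappa}\le N^\kappa$. Since $d\theta=d^{1/2-\gamma}$,
$$\beta_l\le N^{3\kappa-\min(\gamma,1/2)}\le N^{-\kappa(3/2+\gamma)}\le(\theta/d)^r.$$
Thus $d^{2r}\beta_l^2\le(d\theta)^r\beta_l$, and (7) gives $a_{j_1+lr}(2^lt)\le\beta_l$ by induction. At height $H$ this bound is at most
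$$N^{-\gamma+3\kappa}\,d^{(\gamma-1/2)j_1}\le N^{-\gamma+3\kappa(1+\gamma)}\le N^{\delta-\gamma}.$$
Inequality (3) finishes the proof. ∎

### 8.3 IIDM and VRM

*Proof of Theorem 4.3 for these models.* Take $\Omega=[q]^k$. The noise operator contracts variance by a factor $\lambda^2$, and averaging over bijections of $\Omega$ does not increase variance. So (M2) holds in all three models once $\Lambda\ge1/(1-\lambda^2)$.

In the IIDM,
$$\frac{K^r(x,y)}{\mu(y)}=\prod_i\Big(1+\lambda^r\big(q\mathbf 1[x_i=y_i]-1\big)\Big).$$
If $z=kq\lambda^r\le1$, this differs from $1$ by at most $e^z-1\le2z$.

In the random VRM, noise commutes with permutations of the alphabet. The ratio is therefore the same product with $x_i$ replaced by $\sigma(x_i)$, averaged over one uniform permutation $\sigma$. The terms linear in $\lambda^r$ average to zero. The deviation from $1$ is then at most $e^z-1-z\le z^2=(kq)^2\lambda^{2r}$.

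In both cases (M1) holds with $\Lambda=O(k^2)$ and the stated $\theta$. Apply Theorem 8.2 and Lemma 8.1. ∎

*Proof of Corollary 4.4.* For part 1, the sums depend on at most $ms$ positions, and the restriction to these positions is a model of the same type. So we may replace $k$ by a number at most $ms$ in the preceding proof. If $mq^s\le N^c$ for a small $c$ and $H$ is large, (1) verifies the size condition. Otherwise the claimed bound is trivial for a suitable $C$.

For part 2, let $k\le C_0\log N$ and $s\le c\log N$. After discarding repeated sets, $mq^s\le(eC_0q/c)^{c\log N}$. For small $c$ this is at most $\sqrt N$, so Theorem 4.3 applies for large $N$. ∎

### 8.4 FIM

For $\xi\in\mathbb Z_q^k$, let $\chi_\xi(x)=e^{2\pi\mathrm i\,\xi\cdot x/q}$. Write $|\xi|$ for the number of nonzero entries, and put $\xi_t=(W^{\mathsf T})^t\xi$. For a child $v$ of $u$,
$$\mathbb E[\chi_\xi(R(v))\mid R(u)]=\lambda^{|\xi_1|}\chi_{\xi_1}(R(u)).\tag{12}$$

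**Lemma 8.6.** *If $\xi\ne0$, any $3\ell$ consecutive weights $|\xi_t|$ sum to at least $3\ell b^{1/3}$.*

*Proof.* It suffices to treat one nonzero block. Let $F=\begin{pmatrix}0&1\\1&1\end{pmatrix}$, which is symmetric and invertible over $\mathbb Z_q$. The map $W$ applies $F$ along the leading bit of the index and then moves that bit to the end. Hence $(W^{\mathsf T})^\ell=F^{\otimes\ell}$. By the arithmetic-geometric mean inequality, it is enough to prove
$$\prod_{j=0}^2|(F^j)^{\otimes\ell}\xi|\ge2^\ell\qquad\text{for all }\xi\ne0.$$

We use induction on $\ell$, the case $\ell=0$ being trivial. Split $\xi$ into halves $(u_0,u_1)$. Put $u_2=u_0+u_1$, $u_3=u_1+u_2$ and $T_j=(F^j)^{\otimes(\ell-1)}$. The $j$th factor is
$$c_j=|T_ju_j|+|T_ju_{j+1}|.$$
Every $u_i$ is an integer combination of $u_j$ and $u_{j+1}$, so $c_j\ge|T_ju_i|$ for all $i$.

There is an $i\in\{0,1,2\}$ for which $u_i$ and $u_{i+1}$ are both nonzero. Indeed, take $i=1$ if $u_0=0$, take $i=2$ if $u_1=0$, and take $i=0$ otherwise. Expanding the factor $c_i$ gives
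$$c_0c_1c_2\ge\prod_j|T_ju_i|+\prod_j|T_ju_{i+1}|\ge2\cdot2^{\ell-1}.\qquad∎$$

*Proof of Theorem 4.3 for the FIM.* By (12), Lemma 8.6 and Fourier inversion, the $r$-step density on one block differs from $1$ by at most $q^b\theta^{r-3\ell}$. The blocks are independent, so (M1) holds with $\Lambda=2kq^b\theta^{-3\ell}=O(k)$. Condition (M2) was checked above. Apply Theorem 8.2 and Lemma 8.1. ∎

*Proof of Theorem 4.5.* We may assume that $H$ is large in terms of $d$. Let $\Phi$ be the vector of indicators defining the histograms.

**The first bound.** We may assume $mq^s\le b^{1/6}/4$. Let $U=\bigcup_iA_i$, so that $|U|\ln q\le b^{1/6}/4$.

Give a node $v$ at height $j$ the state $(W^jR(v))_U\in\mathbb Z_q^U$. Noise amounts to adding an independent random vector, so these states form a Markov process with independent increments. The eigenvalue of $K_j$ at a character $\xi$ supported on $U$ is $\lambda^{|\xi_j|}$.

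For $r\ge3\ell$, Lemma 8.6 bounds the deviation in (M1) by
$$q^{|U|}\lambda^{rb^{1/3}/2}\le e^{-rb^{1/6}/4}\le d^{-r}.$$
So (M1) holds with $\theta=1/d$ and $\Lambda=d^{3\ell}$. Condition (M2) holds because $\lambda\le1-b^{-1/6}\le1-1/\Lambda$.

By (1), the size condition of Theorem 8.2 with $\delta=1/4$ is met if $c_0$ is small enough. The advantage is then at most $2N^{-1/4}\le2b^{-1/6}$.

**The second bound.** Put $D=m(4q^2/(1-\lambda))^s$. We may assume $D\le N^{1/10}$, and we show that the advantage is $O(1/N)$. The chain on whole strings need not satisfy (M1) in this regime. Instead we use the familiar principle that limited independence fools smooth functions (see, for example, [DKN10]).

*Step 1: small shifts.* In the tree defining $P_y$, condition on the states at height $1$. The leaves become independent. Let $\omega_v$ be the law of $R(v)$, let $\nu_v$ be the law of $\Phi(R(v))$, and let $p$ be the convolution of all the $\nu_v$.

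Put $M=\lfloor N/8\rfloor$. When the $\nu_v$ are convolved in uniformly random order, the expected entropy increment at some step $l\le M$ is at most $B/M$. Choose a random leaf $v$, and eight disjoint random sets of $l-1$ other leaves. Let $p_1,\dots,p_8$ be the laws of the sums over these sets, and draw $z\sim\omega_v$. The entropy identity in Lemma 8.3 and Pinsker's inequality give, for each $t\le8$,
$$\mathbb E\|p_t*\delta_{\Phi(z)}-p_t*\nu_v\|^2\le2B/M.$$

For $|T|\le s$, let $z^{T,a}$ be $z$ with the letters in $T$ overwritten by $a$. Under $\omega_v$ the output pairs are independent, and each value of a pair has probability at least $((1-\lambda)/q)^2$. So the law of $z^{T,a}$ is at most $(q/(1-\lambda))^{2s}\omega_v$.

For $g\in G$, define $[g]=\sum_{t=1}^8\|p_t*\delta_g-p_t\|$. This function is symmetric and subadditive, and
$$\mathbb E\,[\Phi(z^{T,a})-\Phi(z)]\le16\Big(\frac q{1-\lambda}\Big)^s\sqrt{2B/M}.$$

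Let $\mathcal A$ be the family of nonempty subsets of the sets $A_i$. Möbius inversion gives
$$\Phi(x)=\Phi(z)+\sum_{S\in\mathcal A}\Psi_S(x_S),\qquad\Psi_S(a)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\big(\Phi(z^{T,a_T})-\Phi(z)\big).$$
There are at most $m(4q)^s$ triples $(S,a,T)$. Using (1), we can therefore fix $z,p_1,\dots,p_8$ so that
$$\sum_{S\in\mathcal A}\max_a\,[\Psi_S(a)]\le16D\sqrt{2B/M}=O(N^{-1/3}).\tag{13}$$

*Step 2: expand to eighth order.* Consider a separate tree of height $j=\lfloor H/12\rfloor$. Up to the constant $d^j\Phi(z)$, its sum is $\sum_\alpha g_\alpha$. Here $\alpha=(v,S)$ ranges over its leaves $v$ and the sets $S\in\mathcal A$, and $g_\alpha=\Psi_S(R(v)_S)$.

Order the indices $\alpha$. For a set $I$ of indices, let $E_I$ be the convolution of the measures $\delta_{g_\alpha}-\delta_0$ over $\alpha\in I$. Then
$$\delta_{\sum_\alpha g_\alpha}=\sum_{|I|\le7}E_I+\sum_{|I|=8}E_I*\delta_{\sum_{\alpha>\max I}g_\alpha}.$$
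The measure $p$ has $p_1*\cdots*p_8$ as a convolution factor. By (13), the second sum convolved with $p$ has norm at most $(\sum_\alpha[g_\alpha])^8=O(N^{-2})$, for every configuration of the leaves.

*Step 3: the remaining terms forget the root.* For $|I|\le7$, the measure $E_I$ has norm at most $2^7$ and depends on at most $7s$ leaf letters.

Consider a Fourier coefficient $\mathbb E\prod_v\chi_{\xi^v}(R(v))$ of the leaves given the root, and put $\xi=\sum_v\xi^v$. Apply (12) level by level. If $\xi=0$, the coefficient does not depend on the root. Otherwise, the vectors whose weights enter at the $t$th level sum to $\xi_t$, so their weights total at least $|\xi_t|$. Since $j-3\ell\ge H/25$, Lemma 8.6 bounds the modulus of the coefficient by
$$\lambda^{(j-3\ell)b^{1/3}}\le e^{-Hb^{1/6}/25}\le N^{-4}.$$

Changing the root therefore changes the law of any $7s$ letters by at most $2q^{7s}N^{-4}$ in $\ell^1$. There are at most $(1+d^jm2^s)^7$ sets $I$. Their total contribution is $O((d^jD)^7N^{-4})=O(N^{-2})$.

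We have shown that $\|(P^j_x-P^j_{x'})*p\|=O(N^{-2})$ for all $x,x'$. Replace the at most $N$ subtrees of height $j$ one at a time, and average over the conditioning in Step 1. This gives $\|(P_x-P_{x'})*P_y\|=O(1/N)$. Lemma 8.1 completes the proof. ∎
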